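# Dimension-Free Agreement in Smooth Monotone Games with Bounded Equilibria Takes exp(Θ(1/ε)) Rounds

Claude

*Autonomous unpublished manuscript*

Abstract—**Players with a common prior and private information seek a commonly known action profile at which their conditional expected marginal costs are at most $\epsilon$ in root mean square. We consider unconstrained games whose pseudogradient is monotone and $L$-Lipschitz, and whose common-information equilibria have norm at most $R$. We give an algorithm, tolerant of bounded delays, that reaches such a profile at some round among the first $\exp(O(LR/\epsilon))$, up to a factor polynomial in the delay and the number of players. The bound does not depend on the dimension or the information structure. It is optimal up to the constant in the exponent: in suitable high-dimensional quadratic zero-sum games, every protocol with messages of length subexponential in the dimension needs $\exp(\Omega(LR/\epsilon))$ rounds. If the gradient step is a Euclidean contraction of modulus $\alpha\in(0,1)$, the optimal dimension-free number of rounds is of order $\epsilon^{-\pi/\arccos\alpha}$.**

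## I. Introduction

SUPPOSE that several decision makers must settle on an equilibrium of a game whose costs none of them knows exactly. Each has private data, and they exchange tentative actions. An action reveals something about the data behind it, so every message changes the game that the others believe they are playing. We ask whether they can reach a profile that all of them know and none wishes to leave, and how many rounds this takes.

For a common objective, much is known. Following Aumann [1], Borkar and Varaiya [2] proved asymptotic agreement in estimation. Tsitsiklis and Athans [3] treated convex teams by using the common cost as a descent function. Aaronson [4] showed that $O(\epsilon^{-2})$ messages give $\epsilon$-agreement on a bounded scalar, however much private information there is. Collina *et al.* [5] obtained bounds of this type under weaker rationality assumptions.

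Li and Başar [6] raised the agreement question for games, observing that the martingale and descent arguments both break down there. They proved agreement when the iteration is a max-norm contraction and the uncertainty enters additively, and they left the nonadditive case open. Later work includes Gaussian quadratic games [7] and symmetric coordination games [8]. These results give no bound of Aaronson's type when the interaction between the players is itself uncertain.

This paper determines that bound for monotone games [9], a class that includes convex teams and convex-concave zero-sum games. We assume a common prior, unconstrained actions, a Lipschitz pseudogradient, and bounded common-information equilibria. There are three results.

1. Approximate agreement is reached at some round among the first $\exp(O(1/\epsilon))$, in any dimension. Each player takes a conditional gradient step from an average of his own past actions, with weights whose tail decays logarithmically.
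2. Two players in a quadratic zero-sum game may need $\exp(\Omega(1/\epsilon))$ rounds. This holds for every protocol whose message length is subexponential in the dimension. The dimension of the example grows with $1/\epsilon$.
3. If the gradient step is a Euclidean contraction of modulus $\alpha\in(0,1)$, both bounds become $\epsilon^{-\pi/\arccos\alpha}$, up to constants.

Under the same assumptions a team needs only $O(\epsilon^{-2})$ rounds (Remark 3.1), and a zero-sum game with known costs needs $O(\epsilon^{-1})$ iterations [10]. The exponential cost thus arises from private information and opposed interests together.

Several ingredients are borrowed. Our substitute for a descent function is a multiplier inequality in the manner of Zames and Falb [11]. The algorithm uses a distributed-order fractional difference [12], and is related to Halpern's anchoring [13]. Delays are absorbed as in [14]. The lower bound combines the classical factorization of a Toeplitz symbol with jumps [15] and the pointer-jumping argument of Nisan and Wigderson [16]. The closest analytical results concern nested Galerkin solutions, whose quadratic variation grows sublinearly for stable linear problems [17], [18] and strongly monotone ones [19]. They require uniform stability, and do not treat private information or communication.

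Section II describes the model and the algorithm. Section III proves the upper bounds and an asymptotic agreement result, and Section IV proves the lower bound. Section V contains concluding remarks, and two lemmas are proved in the Appendix.

## II. A Model of Distributed Equilibrium Seeking

Let $(\Omega,F,P)$ be a probability space. Player $i\in\{1,\dots,K\}$ chooses a vector $u^i$, and $u=(u^1,\dots,u^K)\in\mathbb R^d$. His cost is $J^i(u,\omega)$. The *pseudogradient* is the measurable map
$$G=(G^1,\dots,G^K),\qquad G^i=\nabla_{u^i}J^i .$$
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega;\mathbb R^d)$. For a random profile $w$, $G(w)$ means $G(w(\omega),\omega)$. Logarithms are natural.

*Assumption A1:* $\|G(0)\|<\infty$, and for all $u,v,\omega$,
$$(G(u,\omega)-G(v,\omega))\cdot(u-v)\ge0,\qquad |G(u,\omega)-G(v,\omega)|\le L|u-v| .$$

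*Assumption A2:* For each $\sigma$-field $C\subset F$ there is a $C$-measurable profile $v$ with $E[G(v)\mid C]=0$ and $\|v\|\le R$.

Such a $v$ is a Nash equilibrium of the game in which everyone has information $C$. Taking $C=F$ gives $\|G(0)\|\le LR$. Under A1, Assumption A2 holds if $u\cdot G(u,\omega)\ge0$ whenever $|u|=R$. It also holds if $G$ is $\mu$-strongly monotone and $\|G(0)\|\le\mu R$.

*Definition 2.1:* Let player $i$ have information $F^i$, and let $w\in L^2$ be measurable with respect to $\bigcap_iF^i$. The *disagreement* at $w$ is
$$\delta(w)=\Big(\sum_i\big\|E[G^i(w)\mid F^i]\big\|^2\Big)^{1/2}. \tag{2.1}$$
We call $w$ an *$\epsilon$-agreement* if $\delta(w)\le\epsilon$. □

If $\delta(w)=0$, every action is known to every player, which is the agreement requirement of [6]. Moreover, each action is a best response given its owner's entire information.

*A Motivating Example 2.1:* Quadratic costs give $G(u,\omega)=M(\omega)u-b(\omega)$. Assumption A1 holds if $b\in L^2$, $M+M^T\succeq0$, and $M$ has norm at most $L$. In the example of [6], only $b$ is uncertain. Here $M$ may be uncertain too, and need not be diagonally dominant.

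Estimation is the case $G^i=u^i-x$. There, $\epsilon$-agreement puts every $E[x\mid F^i]$ within $\epsilon$ of $E[x\mid\bigcap_jF^j]$ in $L^2$. □

The players share a clock $t=1,2,\dots$, and $u_t=0$ for $t\le0$. In round $t$, player $i$ has information $F^i_t$ and uses a delayed profile $\hat u_{i,t}$.

*Assumption A3:* There is an integer $B\ge1$ such that the $j$th component of $\hat u_{i,t}$ equals $u^j_s$ for some $s\in[t-B,t-1]$, which may depend on $i,j,t,\omega$. Both $\hat u_{i,t}$ and $w_t:=u_{t-B}$ are $F^i_t$-measurable.

The fields are otherwise arbitrary. New measurements may arrive, and old ones may be forgotten. Player $i$ computes
$$g^i_t=E[G^i(\hat u_{i,t})\mid F^i_t].$$
To allow finite messages, he rounds each coordinate toward zero on a grid of mesh $\zeta/\sqrt d$. The case $\zeta=0$ means no rounding. The result $\tilde g^i_t$ satisfies
$$g^i_t\cdot\tilde g^i_t\ge|\tilde g^i_t|^2,\qquad |g_t-\tilde g_t|\le\zeta . \tag{2.2}$$

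Given $\gamma>0$ and a power series $m(z)=\sum_{h\ge0}m_hz^h$, the algorithm is
$$\sum_{h\ge0}m_h\,u^i_{t-h}=-\gamma\,\tilde g^i_t . \tag{2.3}$$
Our series have $m_0>0$, $m_h\le0$ for $h\ge1$, and $m(1)=0$. Thus $u^i_t$ is a weighted average of player $i$'s past actions, which he stores, minus $(\gamma/m_0)\tilde g^i_t$.

Let $\delta_t$ be the disagreement at $w_t$ under the fields $F^i_t$. A decisive measurement can arrive in any prescribed round, so we bound the average
$$\Delta_N=\Big(\frac1N\sum_{t=1}^N\delta_t^2\Big)^{1/2}.$$
At least one of $w_1,\dots,w_N$ is a $\Delta_N$-agreement.

## III. Agreement Without a Common Cost Functional

For sequences in $L^2$, write $\langle u,y\rangle_N=\sum_{t=1}^N\langle u_t,y_t\rangle$ and $\|u\|_N^2=\langle u,u\rangle_N$. Let $m*u$ denote convolution with the coefficients of $m$.

For $0<\sigma<1$, we have $(1-z)^\sigma=1-\sum_{h\ge1}k_\sigma(h)z^h$, where the $k_\sigma(h)$ are nonnegative and sum to one. Their tails are
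$$c_\sigma(j):=\sum_{h>j}k_\sigma(h)=\prod_{i=1}^j\Big(1-\frac\sigma i\Big).$$
Since $(1-1/i)^\sigma\le1-\sigma/i\le e^{-\sigma/i}$,
$$c_\sigma(j)\le(j+1)^{-\sigma}\quad(j\ge0),\qquad c_\sigma(j)\ge(1-\sigma)j^{-\sigma}\quad(j\ge1). \tag{3.1}$$
Put $\nabla^\sigma u=(1-z)^\sigma*u$. The following lemma takes the place of a descent inequality.

*Lemma 3.1:* Assume A1. Let $u_1,\dots,u_N\in L^2$ be arbitrary, let $u_t=0$ for all other $t$, and put $y_t=G(u_t)-G(0)$.

a) For $0<\sigma<1$, we have $\langle u,\nabla^\sigma u\rangle_N\ge c_\sigma(N)\|u\|_N^2$ and
$$\langle y,\nabla^\sigma u\rangle_N\ge c_\sigma(N)\langle y,u\rangle_N-L\tan(\pi\sigma/2)\,\langle u,\nabla^\sigma u\rangle_N . \tag{3.2}$$

b) Suppose every map $u\mapsto u-G(u,\omega)$ is $\alpha$-Lipschitz, with $0<\alpha<1$. For $\sigma=(2/\pi)\arccos\alpha$, we have $\langle y,\nabla^\sigma u\rangle_N\ge0$.

*Proof:* Let $U(z)=\sum u_tz^t$ and $Y(z)=\sum y_tz^t$. Integrals without limits are over the unit circle, with normalized measure. Write $a=\operatorname{Re}(1-z)^\sigma$, and write $\langle U,Y\rangle=X_1+iX_2$ in the complexified space. Since $\operatorname{Re}(1-z)\ge0$, we have $|\operatorname{Im}(1-z)^\sigma|\le a\tan(\pi\sigma/2)$. Parseval's identity gives
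$$\langle y,\nabla^\sigma u\rangle_N\ge\int a\,\big(X_1-\tan(\pi\sigma/2)|X_2|\big). \tag{3.3}$$
Also $a=\frac12\sum_hk_\sigma(h)|1-z^h|^2$, so
$$\mathcal E(u,y):=\int aX_1=\frac12\sum_{h\ge1}k_\sigma(h)\sum_{t\in\mathbb Z}\langle u_t-u_{t-h},\,y_t-y_{t-h}\rangle . \tag{3.4}$$
In particular, $\mathcal E(u,u)=\langle u,\nabla^\sigma u\rangle_N$.

By monotonicity, every term in (3.4) is nonnegative. Keeping those with $h>N$ gives $\mathcal E(u,y)\ge c_\sigma(N)\langle y,u\rangle_N$, and the same holds with $y$ replaced by $u$. The Lipschitz condition gives $\mathcal E(y,y)\le L^2\mathcal E(u,u)$. Hence $\int a|X_2|\le L\,\mathcal E(u,u)$ by Cauchy–Schwarz, which proves a).

For b), put $\alpha=\sin\theta$ with $0<\theta<\pi/2$, so that $\tan(\pi\sigma/2)=\cot\theta$. Applying the contraction property to each term of (3.4),
$$2\mathcal E(u,y)\ge\mathcal E(y,y)+\cos^2\theta\;\mathcal E(u,u)\ge2\cos\theta\int a\,\|U\|\|Y\| .$$
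Moreover, $X_1\cos\theta+|X_2|\sin\theta\le\|U\|\|Y\|$, and therefore
$$X_1-\cot\theta\,|X_2|\ge\frac{X_1-\cos\theta\,\|U\|\|Y\|}{\sin^2\theta}.$$
The right side of (3.3) is thus nonnegative. □

The adverse term in (3.2) carries a factor of order $\sigma$. We exploit this by mixing small orders. For $T\ge1$, let
$$m(z)=\int_0^{1/4}T^\sigma(1-z)^\sigma\,d\sigma . \tag{3.5}$$
For $|z|\le1$, put $r=T|1-z|$, $\Phi=\int_0^{1/4}r^\sigma d\sigma$, and $c_*=\cos(\pi/8)$. The integrand of (3.5) has argument at most $\pi/8$ in absolute value. Together with Jensen's inequality, this gives
$$|m(z)|\ge c_*\Phi\ge\tfrac14c_*\,r^{1/8}. \tag{3.6}$$

*Lemma 3.2:* Assume A1, and let $u$ be as in Lemma 3.1. With $m$ given by (3.5), put $f=m*u$ and $\rho_j=m_0+\dots+m_j$. If $\ell:=\log(N/T)\ge4$, then
$$\frac1{3\ell}\le\rho_N\le\frac1\ell,\qquad \rho_N\|u\|_N\le\|f\|_N, \tag{3.7}$$
and
$$\langle G(u),f\rangle_N\ge\rho_N\langle G(u),u\rangle_N-3L\|f\|_N^2-\frac{16\sqrt N}{\ell}\|G(0)\|\,\|f\|_N . \tag{3.8}$$

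*Proof:* We have $\rho_j=\int_0^{1/4}T^\sigma c_\sigma(j)\,d\sigma$. By (3.1),
$$\frac{3(1-e^{-\ell/4})}{4\ell}\le\rho_N\le\frac1\ell .$$
Integrate Lemma 3.1 a) against $T^\sigma d\sigma$, using $\tan(\pi\sigma/2)\le2\sigma$ on $[0,1/4]$. This gives $\langle u,f\rangle_N\ge\rho_N\|u\|_N^2$, which completes (3.7). It also gives
$$\langle y,f\rangle_N\ge\rho_N\langle y,u\rangle_N-LQ, \tag{3.9}$$
where
$$Q=\langle u,\bar m*u\rangle_N,\qquad \bar m(z):=\int_0^{1/4}2\sigma T^\sigma(1-z)^\sigma d\sigma .$$

We claim that $Q\le3\|f\|_N^2$. Put $W=\int_0^{1/4}2\sigma r^\sigma d\sigma$. Then $|\bar m|\le W$ and $\operatorname{Re}\bar m\ge c_*W$, so $Q\ge c_*\int W\|U\|^2$. Restricting the double integral for $\Phi^2$ to $\sigma+\sigma'\le1/4$ shows that
$$W\le2\Phi^2\le2c_*^{-2}|m|^2 .$$
Let $u^\circ$ have generating function $U^\circ(z)=m(z)^{-1}\sum_{t\le N}f_tz^t$. By (3.6), $1/m$ belongs to the Hardy space $H^2$, so $u^\circ$ is square summable. It equals $u$ up to time $N$. Convolution is causal, so $Q=\langle u,\bar m*u^\circ\rangle_N$. Therefore
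$$Q^2\le\int W\|U\|^2\int W\|U^\circ\|^2\le c_*^{-1}Q\cdot2c_*^{-2}\|f\|_N^2 .$$
Since $2c_*^{-3}<3$, the claim follows.

Next, $\sum_{t\le N}f_t=\sum_t\rho_{N-t}u_t$. Substituting $y_t=G(u_t)-G(0)$ in (3.9) yields
$$\langle G(u),f\rangle_N\ge\rho_N\langle G(u),u\rangle_N-3L\|f\|_N^2+\Big\langle G(0),\sum_t(\rho_{N-t}-\rho_N)u_t\Big\rangle .$$
For $0\le j<N$, put $x=(j+1)/N$. The product formula and (3.1) give
$$0\le c_\sigma(j)-c_\sigma(N)\le c_\sigma(j)\sum_{j<i\le N}\frac\sigma i\le\sigma N^{-\sigma}x^{-1/4}(1-\log x).$$
Hence $0\le\rho_j-\rho_N\le\ell^{-2}x^{-1/4}(1-\log x)$, and
$$\sum_{j<N}(\rho_j-\rho_N)^2\le\frac N{\ell^4}\int_0^1x^{-1/2}(1-\log x)^2dx=\frac{26N}{\ell^4}.$$
Cauchy–Schwarz and $\|u\|_N\le3\ell\|f\|_N$ now give (3.8). □

The next lemma accounts for private information and delays.

*Lemma 3.3:* Assume A1 and A3, and run (2.3) with an $m$ that is analytic and zero-free in the open unit disk. Suppose that $|1-z|\le\eta|m(z)|$ there, and put $\chi=\gamma LB\sqrt K\eta$. Then $\|u-w\|_N\le B\eta\gamma\|\tilde g\|_N$, and
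$$(1-\chi)\|\tilde g\|_N^2\le\langle G(u),\tilde g\rangle_N,\qquad \sqrt N\Delta_N\le(1+\chi)\|\tilde g\|_N+\zeta\sqrt N . \tag{3.10}$$

*Proof:* The increments $u_t-u_{t-1}$ are obtained from $-\gamma\tilde g$ by the causal filter $(1-z)/m(z)$. Their $\|\cdot\|_N$-norm is therefore at most $\eta\gamma\|\tilde g\|_N$.

Pointwise in $\omega$, the squared distance between any two of $u_t,w_t,\hat u_{i,t}$ is at most $B\sum_{s=t-B+1}^t|u_s-u_{s-1}|^2$. This proves the first assertion. With $\hat G_t=(G^i(\hat u_{i,t}))_i$, it also shows that $\|\hat G-G(u)\|_N$ and $\|\hat G-G(w)\|_N$ are at most $\chi\|\tilde g\|_N$.

Since $\tilde g^i_t$ is $F^i_t$-measurable, (2.2) gives
$$\langle\hat G_t,\tilde g_t\rangle=\langle g_t,\tilde g_t\rangle\ge\|\tilde g_t\|^2 .$$
Finally, $\delta_t\le\|\tilde g_t\|+\zeta+\|\hat G_t-G(w_t)\|$. Both inequalities in (3.10) follow. □

We can now prove the main upper bound.

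*Theorem 1:* Assume A1–A3. Run (2.3) with the series (3.5), $T=(9B\sqrt K)^8$, and $\gamma=1/(8L)$. Then, for every $N\ge e^4T$,
$$\Delta_N\le\max\Big\{\frac{150\,LR}{\log(N/T)},\;3\zeta\Big\}.$$

*Proof:* By (3.6) we may take $\eta=9T^{-1/8}$, so $\chi=1/8$. If $\|\tilde g\|_N\le\zeta\sqrt N$, then (3.10) gives $\Delta_N\le3\zeta$. Otherwise,
$$\sqrt N\Delta_N\le\tfrac{17}8\|\tilde g\|_N . \tag{3.11}$$

Let $v_t$ be the equilibrium given by A2 for $C_t=\bigcap_iF^i_t$. Both $w_t$ and $v_t$ are $C_t$-measurable, so $\langle G(v_t),w_t-v_t\rangle=0$. Monotonicity then gives
$$\langle G(w_t),w_t\rangle\ge\langle G(w_t),v_t\rangle\ge-R\delta_t .$$
We use this for $u_t=w_{t+B}$ when $t\le N-B$. For the last $B$ rounds we use $\langle G(u_t),u_t\rangle\ge\langle G(0),u_t\rangle$. Recall that $\|G(0)\|\le LR$, and note that $N/B\ge e^\ell\ge\ell^2$. By (3.7), with $f=-\gamma\tilde g$,
$$\rho_N\langle G(u),u\rangle_N\ge-\frac{RN\Delta_N}{\ell}-\frac{LR\sqrt N}{\ell}\|f\|_N .$$
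Insert this in (3.8), multiply by $8L$, and apply (3.10) and (3.11):
$$\tfrac78\|\tilde g\|_N^2\le\langle G(u),\tilde g\rangle_N\le\tfrac38\|\tilde g\|_N^2+\frac{34LR\sqrt N}{\ell}\|\tilde g\|_N .$$
Thus
$$\|\tilde g\|_N\le68LR\sqrt N/\ell, \tag{3.12}$$
and (3.11) completes the proof. □

When information is never forgotten, the actions approach the equilibria of a single limiting game.

*Corollary 1:* In Theorem 1, let $\zeta=0$ and let each $F^i_t$ increase with $t$. Put $C_\infty=\bigvee_tC_t$, and let $S$ be the random set of zeros of $u\mapsto E[G(u)\mid C_\infty]$. Then, for every $\epsilon>0$,
$$\frac1N\sum_{t\le N}P\{\operatorname{dist}(u_t,S)\ge\epsilon\}\to0 .$$
If $S$ is almost surely a single point $v$, then $N^{-1}\sum_{t\le N}E|u_t-v|\to0$, and $v$ is measurable with respect to every player's limiting information.

*Proof:* Choose $L$-Lipschitz versions of $\bar G_t(u)=E[G(u)\mid C_t]$. Martingale convergence at rational points shows that $\bar G_t\to\bar G_\infty$ locally uniformly, almost surely. Also $\|\bar G_t(w_t)\|\le\delta_t$. By (3.7) and (3.12), $\|u\|_N\le26R\sqrt N$.

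For $r>0$, let $\kappa_r$ be the infimum of $|\bar G_\infty(u)|$ over $|u|\le r$ and $\operatorname{dist}(u,S)\ge\epsilon$. By compactness, $\kappa_r>0$ almost surely. For $c>0$,
$$P\{\operatorname{dist}(w_t,S)\ge\epsilon\}\le\frac{\|w_t\|^2}{r^2}+P\{\kappa_r\le2c\}+P\Big\{\sup_{|u|\le r}|\bar G_t-\bar G_\infty|>c\Big\}+\frac{\delta_t^2}{c^2}.$$
Average over $t$, and let $N\to\infty$, $c\to0$, and $r\to\infty$, in that order. This proves the first claim. The second follows from the first by Cauchy–Schwarz and the bound on $\|u\|_N$. □

Under a contraction hypothesis, a single fractional order gives a power law.

*Theorem 2:* Assume A3 and $\|G(0)\|\le D$. Suppose every map $u\mapsto u-G(u,\omega)$ is $\alpha$-Lipschitz in the Euclidean norm, with $0<\alpha<1$. Run (2.3) with
$$m(z)=(1-z)^\sigma,\qquad \sigma=\frac2\pi\arccos\alpha,\qquad \gamma=\frac1{8B\sqrt K}.$$
Then, for every $N\ge1$,
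$$\Delta_N\le\max\Big\{\frac{140B\sqrt K}{(1-\alpha)\sqrt{1-\sigma}}\;D\,N^{-(\arccos\alpha)/\pi},\;3\zeta\Big\}.$$

*Proof:* Assumption A1 holds with $L=2$, and we may take $\eta=2$, so $\chi=1/2$. As before, either $\Delta_N\le3\zeta$ or $\sqrt N\Delta_N\le\frac52\|\tilde g\|_N$. Assume the latter.

Lemma 3.1 b) and (3.10) give
$$\frac\gamma2\|\tilde g\|_N^2\le-\langle G(u),\nabla^\sigma u\rangle_N\le D\sum_{t\le N}c_\sigma(N-t)\|u_t\| .$$
The map $G$ is $(1-\alpha)$-strongly monotone, and $w_t$ is known to all players. Hence
$$(1-\alpha)\|w_t\|^2\le\langle G(w_t)-G(0),w_t\rangle\le(\delta_t+D)\|w_t\| .$$
Also $\|u-w\|_N\le\frac14\|\tilde g\|_N$. Put $s=\sum_{j<N}c_\sigma(j)\le N^{1-\sigma}/(1-\sigma)$. Since $c_\sigma(j)\le1$, Cauchy–Schwarz gives
$$\frac\gamma2\|\tilde g\|_N^2\le\frac D{1-\alpha}\big(Ds+3\sqrt s\,\|\tilde g\|_N\big).$$
With $A=D\sqrt s/(\gamma(1-\alpha))$, this implies $\|\tilde g\|_N^2\le2A^2+6A\|\tilde g\|_N$. Thus $\|\tilde g\|_N\le7A$, and the result follows. □

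*Remark 3.1:* Suppose that A1–A3 hold with $B=1$, and that $G=\nabla J$ for a common convex cost $J$. The ordinary step $u_t=u_{t-1}-g_t/L$ lowers $EJ$ by at least $\|g_t\|^2/(2L)$. The total available decrease is at most $LR^2/2$, so $\Delta_N\le LR/\sqrt N$. The next section shows that no comparable bound holds for games. □

## IV. A Lower Bound for All Protocols

Consider two players with static private signals, which may include private coins. In each round of a *protocol*, both send a message of $\Lambda$ bits, determined by the sender's signal and the earlier messages. Shared coins count as part of the transcript.

After $N$ rounds the protocol outputs a profile determined by the transcript. Its disagreement is (2.1), with $F^i$ generated by player $i$'s signal and the transcript. The players need not send actions or estimates, and may withhold information.

*Theorem 3:* There is an absolute constant $c>0$ with the following property. Let $0<\mu<L$, $D>0$, and $N\ge1$, and let the message length satisfy $\log\Lambda(d)=o(d)$. Put
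$$H=\frac1\pi\arcsin\frac\mu L,\qquad \nu=\min\Big\{\frac1{\sqrt2},\sqrt{1-\frac{\mu^2}{L^2}}\Big\}.$$
Then there is a two-player quadratic zero-sum game of some dimension $d$, with finitely many states and independent private signals, such that:

i) in every state, $G$ is $\mu$-strongly monotone and $L$-Lipschitz, and $|G(0)|=D$;

ii) every $N$-round protocol with $\Lambda(d)$-bit messages has disagreement at least $c\nu DN^{-H}$. □

By scaling we take $L=1$. Put $n=N+1$. We first construct a linear system in which a solution confined to the known coordinates always leaves a residual once one more coordinate is examined.

*Lemma 4.1:* There are an index set $I=\{-n_0,\dots,n\}$, a matrix $M$ on $\mathbb R^I$, and a vector $b$ with $|b|=D$, with the following properties. The norm of $M$ is at most one. The matrix $M-\mu\,\mathrm{Id}$ is antisymmetric and couples only indices of opposite parity. Whenever $1\le r\le n$ and $w_s=0$ for $s\ge r$,
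$$\Big(\sum_{s\le r}(Mw-b)_s^2\Big)^{1/2}\ge\tfrac14Dn^{-H}. \tag{4.1}$$

*Proof:* Let $\theta=\arccos\mu$ and $\beta=\theta/\pi=\frac12-H$. Identify $\ell^2(\mathbb Z)$ with functions of $z=e^{i\vartheta}$, $|\vartheta|<\pi$. Let $M_\infty$ be multiplication by $e^{-i\theta\operatorname{sgn}\vartheta}$. This is a real orthogonal operator with diagonal $\mu$. Its $(r,s)$ entry is $-2\sin\theta/(\pi(r-s))$ for odd $r-s$, and its remaining entries vanish.

The function $\psi(z)=((1+z)/(1-z))^\beta$ has real, square-summable Taylor coefficients, and $\psi(0)=1$. On the circle,
$$|\psi|=|\cot(\vartheta/2)|^\beta,\qquad \psi/\bar\psi=e^{i\theta\operatorname{sgn}\vartheta}.$$
Thus $y^r=z^r\bar\psi$ is supported on indices at most $r$, with $r$th entry one. Its image $M_\infty^Ty^r=z^r\psi$ is supported on indices at least $r$.

Let $b^\circ=\bar\psi\,1_{\{|\vartheta|\le1/n\}}$, which is a real sequence. For $1\le r\le n$,
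$$|y^r|^2=\frac1{\sin\pi H}\le\frac1{2H},\qquad |b^\circ|^2\ge\frac1\pi\int_0^{1/n}\vartheta^{-2\beta}d\vartheta=\frac{n^{-2H}}{2\pi H},$$
and $y^r\cdot b^\circ\ge(\cos1)|b^\circ|^2$. Hence
$$\frac{y^r\cdot b^\circ}{|y^r||b^\circ|}\ge\frac{\cos1}{\sqrt\pi}\,n^{-H}>\tfrac14n^{-H}. \tag{4.2}$$

Let $M$ be the compression of $M_\infty$ to $I$. By coercivity, there is a unique $\tilde y^r$ supported on $[-n_0,r]$ with $r$th entry one and $(M^T\tilde y^r)_s=0$ for $-n_0\le s<r$. This is the Galerkin approximation of $y^r$, so it converges to $y^r$ as $n_0\to\infty$ by Céa's lemma. Choose $n_0$ so that the ratio in (4.2) exceeds $\frac14n^{-H}$ for every $\tilde y^r$.

Let $b$ be the restriction of $b^\circ$ to $I$, rescaled to norm $D$. For $w$ as in the statement, $\tilde y^r\cdot Mw=0$. Pairing $Mw-b$ with $\tilde y^r$ proves (4.1). □

We now hide the coordinates $1,\dots,n$ along a path in a $q$-ary tree of depth $n$. Player 1 *owns* the odd indices of $I$, and player 2 the even ones. For $1\le r\le n$, the owner of $r$ privately holds a table assigning a child to each node of depth $r-1$. All table entries are independent and uniform. Starting from the root $V_0$, the tables determine a path $V_1,\dots,V_n$.

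Each node $v$ carries a publicly known unit vector $\phi_v\in\mathbb R^{d_0}$, its *label*. For $r\le0$, the owner of $r$ chooses a scalar $\xi_r$. For $r\ge1$, the owner chooses $x_r\in\mathbb R^{d_0}$ and his opponent chooses $x'_r\in\mathbb R^{d_0}$. Put
$$\xi_r=x_r\cdot\phi_{V_r}\quad(r\ge1),\qquad Y=M\xi-b,\qquad \lambda=\sqrt{1-\nu^2}=\max\{\mu,1/\sqrt2\}.$$
Let $\Pi_r$ be the projection onto the orthogonal complement of $\phi_{V_r}$. Define
$$\begin{aligned}
G_{\xi_r}&=Y_r &&(r\le0),\\
G_{x_r}&=Y_r\phi_{V_r}+\Pi_r(\lambda x_r+\nu x'_r)&&(r\ge1),\\
G_{x'_r}&=\lambda x'_r-\nu\Pi_rx_r&&(r\ge1).
\end{aligned}\tag{4.3}$$

The linear part of $G$ is an orthogonal sum of $M$, scalars $\lambda$, and rotations
$$O=\begin{pmatrix}\lambda&\nu\\-\nu&\lambda\end{pmatrix}.$$
Hence i) of Theorem 3 holds. Each player's own block is symmetric and positive definite, and the two cross blocks are negative transposes of each other. Thus $G$ is the pseudogradient of a convex-concave quadratic zero-sum game.

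Given any transcript, the two signals remain independent. We therefore study a fixed profile under an arbitrary product law for the signals. Call a node *heavy* if it lies on the path with probability greater than $1/2$ under that law.

*Lemma 4.2:* Suppose the labels at each depth are orthonormal. Under any product law with no heavy node of depth $n$, every fixed profile has disagreement $\delta\ge c_1\nu Dn^{-H}$, where $c_1\in(0,1)$ is absolute.

*Proof:* All implied constants in this proof are absolute. For a node $v$ of depth $r$, let $x_v,x'_v$ be the coordinates of $x_r,x'_r$ along $\phi_v$, and put $o_v=\lambda x_v+\nu x'_v$.

Let $A_v$ be the event that the tables of the owner of $r$ are consistent with the route from the root to $v$. Let $A'_v$ be the same event for his opponent, and let $a_v,a'_v$ be their probabilities. The indicator that $v$ is on the path is $1_v=1_{A_v}1_{A'_v}$, with mean $p_v=a_va'_v$. The two coordinates of $G$ at $v$ are
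$$1_vY_r+(1-1_v)o_v,\qquad \lambda x'_v-\nu(1-1_v)x_v . \tag{4.4}$$

Outside $A_v$, the owner's conditional mean of the first coordinate equals $o_v$. The opponent's conditional mean of the second has expectation $e_v=\lambda x'_v-\nu(1-p_v)x_v$ and variance $\nu^2a_v^2a'_v(1-a'_v)x_v^2$. Consequently each of
$$\sum_v(1-a_v)o_v^2,\qquad\sum_ve_v^2,\qquad\nu^2\sum_va_v^2a'_v(1-a'_v)x_v^2$$
is at most $\delta^2$. Furthermore,
$$o_v=\Big(\lambda+\frac{\nu^2(1-p_v)}\lambda\Big)x_v+\frac\nu\lambda e_v ,$$
where the coefficient of $x_v$ lies in $[1/\sqrt2,\sqrt2]$ and $\nu/\lambda\le1$. Since
$$p_v(1-p_v)\le(1-a_v)+a_v^2a'_v(1-a'_v),$$
we obtain
$$\sum_vp_v(1-p_v)(x_v^2+o_v^2)\lesssim\delta^2/\nu^2 . \tag{4.5}$$

The heavy nodes form a path $v_0,\dots,v_k$ with $k<n$. Define a deterministic vector $w$ by $w_r=\xi_r$ for $r\le0$, $w_r=x_{v_r}$ for $1\le r\le k$, and $w_r=0$ for $r>k$. At each depth $r\ge1$, with sums over the nodes of that depth,
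$$E(\xi_r-w_r)^2\le2\sum_{v\text{ not heavy}}p_vx_v^2+2\sum_{v\text{ heavy}}(1-p_v)x_v^2\le4\sum_vp_v(1-p_v)x_v^2 .$$
Hence $\bar Y=Mw-b$ satisfies
$$E|Y-\bar Y|^2\lesssim\delta^2/\nu^2. \tag{4.6}$$
Since $\sum_{r\le0}(EY_r)^2\le\delta^2$, it follows that $\sum_{r\le0}\bar Y_r^2\lesssim\delta^2/\nu^2$.

Now fix $1\le r\le k+1$. Let $A$ and $A'$ be the events that the owner of $r$ and his opponent, respectively, have tables consistent with the route to $v_{r-1}$. Both have probability greater than $1/2$. Put $a'=P(A')$, and let $v^*$ be the child of $v_{r-1}$ in the owner's table. On $A$, the owner's conditional mean of his coordinate at $v^*$ is
$$a'\bar Y_r+E[1_{A'}(Y_r-\bar Y_r)\mid\text{his signal}]+(1-a')o_{v^*}. \tag{4.7}$$
For a child $v$ of $v_{r-1}$, we have $A_v=A\cap\{v^*=v\}$ and $a'_v=a'$. Also $1-a'\le\min\{a',1-p_v\}$. Summing over these children,
$$E[1_A(1-a')^2o_{v^*}^2]=\sum_va_v(1-a')^2o_v^2\le\sum_vp_v(1-p_v)o_v^2 .$$

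Multiply (4.7) by $1_A$. Its first term then has mean square at least $\bar Y_r^2/8$, while the mean squares of the whole expression sum over $r$ to at most $\delta^2$. By (4.5) and (4.6),
$$\sum_{r\le k+1}\bar Y_r^2\lesssim\delta^2/\nu^2 .$$
Now apply (4.1) with $r=k+1$. □

Orthonormal labels make the dimension so large that a player could transmit his tables. Nearly orthogonal labels avoid this. The next two lemmas are proved in the Appendix.

*Lemma 4.3:* There is $\kappa>0$, depending only on $n,n_0,\mu$, with the following property. If $|\phi_v\cdot\phi_{v'}|\le\kappa$ for distinct nodes of equal depth, then the conclusion of Lemma 4.2 holds with $c_1/4$ in place of $c_1$. □

*Lemma 4.4:* After $N$ rounds of $\Lambda$-bit messages, any guess of $V_n$ based on the transcript is correct with probability at most
$$\frac1q+N\sqrt{\frac{n(2\Lambda+\log q)}q}. \tag{4.8}$$
□

*Proof of Theorem 3:* Take $\kappa$ from Lemma 4.3, and let $d_0=\lceil5\kappa^{-2}n\log q\rceil$. By Hoeffding's inequality, two independent normalized sign vectors have inner product exceeding $\kappa$ in absolute value with probability at most $2e^{-d_0\kappa^2/2}$. A union bound at each depth shows that suitable labels exist.

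With all other parameters fixed, $d=n_0+1+2nd_0$ is of order $\log q$. Thus $\Lambda(d)=q^{o(1)}$, and we can choose $q$ so that (4.8) is at most $1/4$.

When the conditional law given the transcript has a heavy node of depth $n$, guessing that node succeeds with conditional probability greater than $1/2$. Such transcripts therefore have total probability at most $1/2$. On all other transcripts Lemma 4.3 applies. The squared disagreement is thus at least $\frac12(c_1\nu Dn^{-H}/4)^2$. Since $n\le2N$ and $H<1/2$, the theorem follows. □

To compare the bounds, define $\epsilon_N$ for a class of two-player games as follows. For each game and each pair of static signals, take the infimum of the disagreement over $N$-round protocols. Then take the supremum over the class, over all signals, and over all dimensions. The message length is $\Lambda(d)=\lceil C_0d(N+\log d)\rceil$ with $C_0$ a large absolute constant, or any larger length that is subexponential in $d$ for fixed $N$.

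*Corollary 2:*

a) For games satisfying A1, A2, and $|G(0,\omega)|\le LR$, we have $\epsilon_N=\Theta(LR/\log N)$ as $N\to\infty$, with absolute constants. Thus $\exp(\Theta(LR/\epsilon))$ rounds are necessary and sufficient for $\epsilon$-agreement as $\epsilon\to0$.

b) Fix $\alpha\in(0,1)$. For games satisfying the contraction condition of Theorem 2 and $|G(0,\omega)|\le D$, we have $\epsilon_N=\Theta(DN^{-(\arccos\alpha)/\pi})$, with constants depending only on $\alpha$. Thus $\Theta((D/\epsilon)^{\pi/\arccos\alpha})$ rounds are necessary and sufficient.

*Proof:* For the upper bounds, put $D=LR$ in case a). Run (2.3) with $B=1$ and $\zeta=D/N$, transmitting $\tilde g^i_t$. The quantity $D+L\max_{s\le t}|u_s|$, where $L=2$ in case b), bounds $|g^i_{t+1}|$ and at most doubles in each round. Hence $O(N+\log d)$ bits per coordinate suffice.

Choose a deterministic $t\le N$ with $\delta_t\le\Delta_N$. Send constant messages from round $t$ on, and output $u_{t-1}$. Theorems 1 and 2 give the stated bounds.

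For the lower bound in a), let $N\ge5$, and apply Theorem 3 with $\mu=L/\log N$ and $D=\mu R$. Then A2 holds, $\nu=1/\sqrt2$, and $N^{-H}\ge e^{-1/2}$.

For b), take $\mu=1-\alpha^2$ and $L=\sqrt{1-\alpha^2}$. The map $u\mapsto u-G(u)$ then has Lipschitz constant at most $\sqrt{1-2\mu+L^2}=\alpha$, and $H=(\arccos\alpha)/\pi$. □

## V. Concluding Remarks

Under A1–A3, approximate agreement requires neither a common cost functional, nor a contraction, nor additive uncertainty. The optimal dimension-free number of rounds is exponential in $1/\epsilon$. Under a Euclidean contraction it is a power of $1/\epsilon$, whose exponent tends to the familiar value two as $\alpha\to0$ and diverges as $\alpha\to1$.

These results concern what a well-designed algorithm can achieve. They do not assert agreement for every algorithm of the general form in [6], and monotonicity neither implies nor follows from the max-norm condition used there. The lower bound needs growing dimension, so it does not address the communication cost of scalar estimation raised in [4].

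We have not determined the best constant in the exponent, or whether the time averages in Corollary 1 can be replaced by almost sure convergence. Constrained action sets, the absence of a common clock, and players who misreport strategically are also not treated.

## Appendix

*Proof of Lemma 4.3:* Here $C$ denotes constants depending only on $n,n_0,\mu$. Let a fixed profile $u$ have disagreement $\delta$. We may assume $\delta\le D$. By Jensen's inequality, $|EG(u)|\le\delta$, so strong monotonicity gives $|u|\le2D/\mu$.

By (4.3),
$$(G_{x_r},G_{x'_r})=O(x_r,x'_r)+(s_r\phi_{V_r},s'_r\phi_{V_r}),$$
where $s_r,s'_r$ are random scalars bounded by $CD$. Form $\tilde u$ by replacing each pair $(x_r,x'_r)$ with $-O^{-1}E(s_r\phi_{V_r},s'_r\phi_{V_r})$. Then $|\tilde u-u|\le|EG(u)|\le\delta$. Since $G$ is 1-Lipschitz, $\tilde u$ has disagreement at most $2\delta$.

Each vector block of $\tilde u$ has the form $\sum_v\tau_v\phi_v$ with $\sum_v|\tau_v|\le CD$. Let $u^\sharp$ use the same coefficients and the same scalar actions in the game with orthonormal labels. Corresponding inner products with $\phi_{V_r}$ differ by at most $C\kappa D$ between the two games.

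By (4.3), each vector block of a player's conditional gradient is therefore a combination of labels whose coefficients have $\ell^1$-norm at most $CD$. The coefficient vectors in the two games differ by at most $C\kappa D$ in that norm, and so do the scalar components. Finally,
$$\Big|\,\Big|\sum_v\tau_v\phi_v\Big|^2-\sum_v\tau_v^2\Big|\le\kappa\Big(\sum_v|\tau_v|\Big)^2 .$$
Hence $u^\sharp$ has disagreement at most $2\delta+C\sqrt\kappa D$. Choose $\kappa\le1$ with $C\sqrt\kappa\le c_1\nu n^{-H}/2$, and apply Lemma 4.2. □

*Proof of Lemma 4.4:* This is a version of the argument of [16]. Fix the shared coins, and let $Z_t$ consist of $V_t$ and the first $t$ rounds of messages. Each value of $Z_t$ imposes separate conditions on the two signals, so they are independent given $Z_t$.

Let $i$ own index $t+1$, and consider his table entries at $V_t$ and its descendants. Let $\varepsilon_t$ be the expected total variation distance between their conditional law given $Z_t$ and the uniform law. Then $\varepsilon_0=0$.

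Let $t<N$, let $j$ be the other player, and let $Z'$ consist of $Z_t$ and $j$'s next message. The conditional law of all tables given $Z'$ has expected relative entropy, with respect to the uniform law, at most the entropy of $Z'$. This is at most $h_0=n(2\Lambda+\log q)$.

Relative entropy with respect to a product measure is superadditive over disjoint sets of coordinates. Apply this to $j$'s entries in the subtrees of the $q$ children of $V_t$. By the inequalities of Pinsker and Jensen, for a uniformly chosen child these entries have expected distance at most $\sqrt{h_0/q}$ from uniform.

By conditional independence, the actual child $V_{t+1}$ has the same law given $Z'$ as given $Z_t$. The expected distance of that law from uniform is at most $\varepsilon_t$. Conditioning further on $V_{t+1}$ and on $i$'s next message does not change the law of $j$'s tables. Therefore
$$\varepsilon_{t+1}\le\varepsilon_t+\sqrt{h_0/q}.$$

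Given $Z_N$, the law of $V_n$ is thus within expected distance $N\sqrt{h_0/q}$ of the uniform law on $q$ children. Since $Z_N$ contains the transcript, (4.8) follows. □
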